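# Provably Competitive Routing on a Forged Map

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for adversarial routing grow with the size of the network. When nodes report the topology themselves, an adversary who invents nodes chooses that size. We remove this dependence. Suppose that honest neighbor lists can be read, that at most $k$ adversarial identities are adjacent to honest nodes, and that these identities and the honest nodes number at most $n$. Call an honest node $\lambda$-anchored if it has $\lambda$ disjoint honest paths to the sender and receiver. A local algorithm prunes any advertised topology to at most $6n\,e^{k/\lambda}$ nodes and keeps every $\lambda$-anchored node. With honest degrees at most $\Delta$, the sender's loss rate over $T$ packets then exceeds the summed link-failure rate of the best $H$-hop path of such nodes by $O(\sqrt{e^{k/\lambda}n\Delta H\log\Delta/T})$ in expectation. The case $\lambda=2$ covers every honest path. No base smaller than $e$ works for all $\lambda$, and a factor $2^{\lfloor k/\lambda\rfloor}$ is needed even when the honest network is $\lambda$-connected.**

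## I. Background

Awerbuch, Holmer, Rubens and Kleinberg [1] study a sender who routes one packet per step and learns the first link on which it failed. Against an adaptive adversary, their loss rate exceeds the summed link-failure rate of any fixed path by
$$O\big((H^2m\log(mT)\log\Delta/T)^{1/3}\big).$$
Here $m$ is the number of links, $H$ bounds the path length, and $\Delta$ bounds the degree. One of their aims is to do without trusted servers.

The graph in that theorem is given. In an ad hoc network it must be assembled from what nodes say about their neighbors. Without a trusted authority, a participant can generate as many identities as it likes [8]. A few corrupt nodes can therefore advertise an enormous fictitious subnetwork, and $m$ becomes a number of the adversary's choosing.

We ask how long competitive routing takes to converge when the adversary helps to draw the map. The answer is governed by a ratio. Its numerator $k$ counts the *liars*, the adversarial identities adjacent to honest nodes. Its denominator $\lambda$ counts disjoint honest paths. Let $n$ bound the number of honest nodes and liars together. All remaining nodes are *phantoms*, and there may be infinitely many.

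**Our contribution:** We prove three results in the model of Section V, where the sender can read every honest neighbor list and knows $\Delta$, $n$ and $k/\lambda$.

1. A deterministic algorithm finds at most $6n\,e^{k/\lambda}$ nodes that include every $\lambda$-anchored node. Its running time is polynomial in $n$, $\Delta$ and $e^{k/\lambda}$, whatever the size of the map.
2. Routing within these nodes has expected average regret at most $5\sqrt{e^{k/\lambda}n\Delta H\ln\Delta/T}$ against the best $H$-hop path of $\lambda$-anchored nodes. The benchmark includes all honest $H$-hop paths if $\lambda=2$, or if the honest network is $\lambda$-connected.
3. Neither bound holds for all $\lambda$ with a base smaller than $e$, even with additional factors polynomial in $n$, $\Delta$ and $H$. For each $\lambda\ge2$, a factor $2^{\lfloor k/\lambda\rfloor}$ is necessary on $\lambda$-connected honest networks.

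In particular, a $\lambda$-connected honest network keeps a polynomial convergence time against $O(\lambda\log n)$ colluding liars. The new parts are the pruning theorem and the maps that show it is tight. The learning arguments adapt standard ones.

Sections II and III discuss earlier work and the obstacles. Section IV gives the idea, Section V the algorithm, Section VI its analysis, and Section VII the lower bounds.

## II. Existing Work

*a) Learning a route:* First-failure feedback was studied against oblivious adversaries in [3], adaptive adversaries in [1], and independent random failures in [12]. Other forms of partial feedback appear in [10]. All of these bounds grow with the given graph. Our learner uses exponential weights on paths [2], [18], with an update in the style of implicit exploration [11], [16]. The statistical step of our lower bound follows [2].

*b) Byzantine topology discovery:* Connectivity $2k+1$ is the classical threshold for communication despite $k$ Byzantine nodes [7]. It is also the threshold for broadcast and discovery in unknown networks [17], [15]. Nesterenko and Tixeuil [15] expose a fictitious node by observing that at most $k$ disjoint paths lead to it. We give a guarantee below that threshold, by allowing a bounded number of phantoms to survive. SybilGuard [19] also admits a bounded number of false identities, but it assumes that the honest graph mixes rapidly.

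*c) Small separators:* The closest combinatorial results are Marx's important separators and anti-isolation lemma [13], [14], and the reachability preservers of Baswana, Choudhary and Roditty [5]. The latter prove that every digraph has a subgraph of in-degree at most $2^k$ that preserves reachability from a source under any $k$ failures.

This implies a bound of $2^kn$ for our problem. Take a minimal family of possible connected honest sets with the same union as all of them. Join a private node of each to a new sink. Every new arc must be preserved, so the family has at most $2^k$ members.

We replace $2^k$ by $6e^{k/\lambda}$, which is exponentially smaller already for $\lambda=2$. Local algorithms for small cuts and important separators appear in [9], [4], and sets with few neighbors are studied under the name *secluded* in [6]. We know of no earlier bound in terms of $k/\lambda$.

## III. Research Challenges

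*d) Blame can be passed to phantoms:* A liar may accept a packet and report that it was lost between two phantoms. The sender then penalizes a link that cost the adversary nothing to create. Sampling a uniformly random link, as in [1], spends almost all exploration on such links.

*e) Corroboration stops at $k=\lambda$:* If $\lambda>k$, counting disjoint paths separates anchored nodes from phantoms. If $k\ge\lambda$, a fictitious region can be an exact copy of an honest one. The sender must keep both, so the issue is how many copies the adversary can make plausible at once.

*f) The map cannot be read in full:* There may be about $\Delta^H$ nodes within the hop limit. An unread node may be a leaf or the entrance to an infinite region. The sender must decide where to stop reading without knowing which.

## IV. Proposed Approach

### A. Solution outline

The sender grows a set $K$, the *core*. It repeatedly asks whether some explanation of the map has many honest paths leaving $K$, relative to its number of liars. If so, the ends of those paths receive credit, and a node with enough credit joins $K$. If not, $K$ contains every anchored node, and routing begins.

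### B. Why the core should be small

Overlay all the explanations found, and let $a(v)$ be the fraction that call $v$ honest. Then $a=1$ at the sender. If the core is much larger than $n$, then $a$ is about $n/|K|$ or less at a typical core node. So $\ln a$ falls by about $\ln(|K|/n)$ along a typical path.

A node that stops being honest next to an honest node must be a liar. Hence a small fall $\delta$ in $\ln a$ at $v$ makes $v$ a liar in a fraction $a(v)\delta$ of the explanations. By disjointness, the paths put load at most $a(v)$ on $v$. Each of the $\lambda$ paths therefore pays for its own fall, which suggests $k\ge\lambda\ln(|K|/n)$. Section VI proves this up to a constant factor in $|K|$, allowing for unread nodes.

## V. Specification of the Algorithm

*g) The map:* The sender can look up the neighbor list of any name. An honest node's list is correct and has at most $\Delta$ entries, where $\Delta\ge2$. Longer lists are treated as empty. Two nodes are linked if each lists the other. This defines an undirected graph $G$ of degree at most $\Delta$, the *map*.

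An unknown set $U$ of honest nodes contains the sender $s$ and the receiver $r$. The liars are the set $B$ of nodes outside $U$ with a neighbor in $U$. We assume
$$|B|\le k,\qquad |U\cup B|\le n.$$
A device that shows several identities to honest nodes counts once for each.

A node $v\in U$ is *$\lambda$-anchored* if $v\in\{s,r\}$, or if $G[U]$ has $\lambda$ distinct paths from $\{s,r\}$ to $v$ whose interiors are pairwise disjoint and avoid $s$ and $r$. Every node on a simple $s$–$r$ path in $G[U]$ is 2-anchored. If $G[U]$ is $\lambda$-connected, every honest node is $\lambda$-anchored, by Menger's theorem.

*h) The traffic:* In step $t$ the adversary, knowing the past, fixes $C_t(\sigma)\in\{0,1\}$ for each link $\sigma$ of $G[U]$. The sender then draws a walk from $s$ to $r$. Either the packet arrives, or it is lost and the sender is told one link of the walk, the *separator*. A link of $G[U]$ can be the separator only if $C_t(\sigma)=1$. Any other link may be blamed freely, even after the adversary has seen the route. First-failure feedback is a special case.

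As in [1], $BCOST(\text{algorithm})$ is the fraction of the $T$ packets lost, and
$$ACOST(\pi)=\frac1T\sum_{t=1}^T\sum_{\sigma\in\pi}C_t(\sigma).$$

*i) Building the core:* Procedure CORE takes an integer $n\ge2$ and a rational $\rho\ge0$, intended to be $k/\lambda$. It maintains the core $K$ and a set $X\supseteq K$ of nodes whose neighbors in $G$ it has read. Let $Y$ be the set of nodes outside $X$ with a neighbor in $X$.

An *exit path* is a simple path that starts at $s$ or $r$, has its interior in $K\setminus\{s,r\}$, and ends outside $K$. For a nonnegative flow $f$ on exit paths, let $|f|$ be its total value and $f(v)$ the amount ending at $v$.

An *explanation* consists of such a flow and two nonnegative functions $h,\ell$ on the nodes, both zero outside $X\cup Y$. They are fractional indicators of honest nodes and liars, and must satisfy:

$$h(s)=h(r)=1,\qquad h(u)\le h(v)+\ell(v)\ \text{ for } u\in X \text{ and } v \text{ adjacent to } u;\tag{1}$$

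$$\text{the flow on paths with } v \text{ in their interior is at most } h(v);\tag{2}$$

$$|f|\ge1,\qquad \sum_v\ell(v)\le\rho|f|,\qquad \sum_v\big(h(v)+\ell(v)\big)\le n.\tag{3}$$

With the flow written on arcs, this is a linear program of size polynomial in $|X|\Delta$.

```
Function CORE(n, ρ)
K ← X ← {s, r};  all counters p(v), z(v) start at 0.
while an explanation (f, h, ℓ) exists
    w ← the largest number such that
          p(v) + w·f(v) ≤ 1 for all v ∉ K, and
          z(v) + w·h(v) ≤ 1 for all v ∉ X.
    p(v) ← p(v) + w·f(v) for all v ∉ K.
    z(v) ← z(v) + w·h(v) for all v ∉ X.
    Add each v with p(v) = 1 to K and to X.
    Add each v with z(v) = 1 to X.
return K
```
Fig. 1. Pruning the map.

*j) Routing in the core:* A *route* is a walk from $s$ in $G[K]$ that has at most $H$ links and ends on first reaching $r$. Its weight is the product of its link weights, counted with multiplicity. Let $M$ be the number of links of $G[K]$, and put $\eta=\sqrt{2H\ln\Delta/(MT)}$.

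```
K ← CORE(n, k/λ);  give every link of G[K] weight 1/Δ.
for t = 1, ..., T
    Draw a route with probability proportional to its weight.
    if the packet is lost with separator σ
        x ← probability that this step's route contains σ.
        Multiply the weight of σ by x/(x + η).
```
Fig. 2. Routing algorithm.

Dynamic programming over pairs (node, remaining hops) samples a route in $O(MH)$ arithmetic operations. Repeating it with $\sigma$ deleted gives $x$.

## VI. Analysis

### A. Overview

**Theorem 6.1:** On every map, CORE$(n,\rho)$ halts with $|K|\le6n\,e^\rho$ and $|X|\le6n(n+1)e^\rho$. Its running time is polynomial in $n$, $\Delta$, $e^\rho$ and the bit length of $\rho$. If $\lambda\ge1$, $|U\cup B|\le n$ and $|B|\le\rho\lambda$, then $K$ contains every $\lambda$-anchored node.

**Theorem 6.2:** In the model of Section V, let $\Pi$ be the set of simple $s$–$r$ paths with at most $H$ links whose nodes are all $\lambda$-anchored. If $\Pi$ is nonempty, the algorithm of Fig. 2 satisfies
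$$\mathbf E\big(BCOST(\text{algorithm})\big)\le\mathbf E\Big(\min_{\pi\in\Pi}ACOST(\pi)\Big)+5\sqrt{\frac{e^{k/\lambda}\,n\Delta H\ln\Delta}{T}}.$$

We first show that the core omits no anchored node, then bound its size, and finally analyze the learner.

### B. The core contains every anchored node

**Lemma 6.3:** Suppose $|U\cup B|\le n$ and $|B|\le\rho\lambda$. If some $\lambda$-anchored node lies outside $K$, then an explanation exists.

*Proof:* Cut each of the $\lambda$ paths to that node at its first node outside $K$. The results are exit paths with disjoint honest interiors. Put one unit of flow on each. Let $h$ and $\ell$ be the indicators of $U$ and $B$, restricted to $X\cup Y$.

Every neighbor of an honest node lies in $U\cup B$, which gives (1). Disjointness gives (2). Since $|f|=\lambda$, the hypotheses give (3). ∎

### C. The core is small

This subsection assumes nothing about who is honest. At the start of an iteration, $p(v)<1$ outside $K$ and $z(v)<1$ outside $X$, so $w>0$. Also $w$ is finite, because $|f|\ge1$. Thus every iteration enlarges $K$ or $X$.

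Stop the procedure after any positive number of iterations. Index the quantities used in iteration $i$ by $i$, and define
$$W=\sum_iw_i,\qquad g=\sum_iw_if_i,\qquad F=|g|=\sum_vp(v),$$
$$a(v)=\sum_{i:\,v\in X_i}w_ih_i(v),\qquad d(v)=\sum_iw_i\ell_i(v),\qquad b(v)=\sum_iw_i\big(h_i(v)+\ell_i(v)\big).$$

The counter $z(v)$ is the sum of $w_ih_i(v)$ over the iterations with $v\notin X_i$. Hence
$$b(v)=a(v)+z(v)+d(v),\qquad z(v)\le1,\qquad p(v)\le1.\tag{4}$$
Summing (3) with weights $w_i$ gives
$$F\ge W,\qquad \sum_vd(v)\le\rho F,\qquad \sum_vb(v)\le nW.\tag{5}$$

The term $z(v)$ lets $a$ fall at $v$ without a liar paying for it. To absorb this effect, we shift all logarithms by
$$\theta=nW/F.$$

**Lemma 6.4:** If a path $v_0,\dots,v_j$ carries flow in $g$, then
$$\ln\frac{W+\theta}{b(v_j)+\theta}\le\sum_{0<i<j}\frac{d(v_i)+1}{a(v_i)+\theta}.$$

*Proof:* For adjacent $u,v$, summing (1) over the iterations in which $u\in X$ gives $a(u)\le b(v)$. Also $a(v_0)=W$. Therefore
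$$\frac{W+\theta}{b(v_j)+\theta}\le\frac{a(v_0)+\theta}{a(v_{j-1})+\theta}=\prod_{0<i<j}\frac{a(v_{i-1})+\theta}{a(v_i)+\theta}\le\prod_{0<i<j}\frac{b(v_i)+\theta}{a(v_i)+\theta}.$$
Take logarithms, and apply (4) and $\ln(1+y)\le y$. ∎

**Lemma 6.5:** $F+n\le2n\,e^{\rho+1}$.

*Proof:* Multiply Lemma 6.4 by the flow on the path, and sum over paths. The flow ending at $v$ is $p(v)$. A node is interior to an exit path only when it lies in $K\subseteq X$. So by (2), the flow having $v$ in its interior is at most $a(v)$. Using $a\le b$ and (5), we get
$$\sum_vp(v)\ln\frac{W+\theta}{b(v)+\theta}\le\sum_v\frac{a(v)\,(d(v)+1)}{a(v)+\theta}\le\sum_vd(v)+\frac1\theta\sum_va(v)\le(\rho+1)F.$$

The numbers $p(v)/F$ sum to 1, and $p(v)\le1$. By concavity of the logarithm,
$$\sum_v\frac{p(v)}F\ln\big(b(v)+\theta\big)\le\ln\Big(\frac1F\sum_vb(v)+\theta\Big)\le\ln(2\theta).$$

Together these give $(W+\theta)/(2\theta)\le e^{\rho+1}$. The left side equals $(F+n)/(2n)$. ∎

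*Proof of Theorem 6.1:* Every node of $K\setminus\{s,r\}$ has $p(v)=1$. So at all times
$$|K|\le F+2\le F+n\le6n\,e^\rho.$$
Every node of $X\setminus K$ has $z(v)=1$, and $\sum_vz(v)\le nW\le nF$. This gives the bound on $|X|$. Each iteration enlarges one of the two sets, so the procedure halts after $O(n^2e^\rho)$ iterations. Lemma 6.3 shows that the final $K$ contains every $\lambda$-anchored node.

Each iteration solves a linear program of polynomial size whose coefficients do not involve the counters. Write its solution over a common denominator. The update multiplies a common denominator of the counters by one numerator of that solution. Their bit length therefore grows by a polynomial amount per iteration, and the total time is polynomial. ∎

### D. Routing performance guarantee

*Proof of Theorem 6.2:* By Theorem 6.1, every path in $\Pi$ is a route, and $M\le3\Delta n\,e^{k/\lambda}$.

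Let $Z_t$ be the total weight of the routes before step $t$. A route $\pi$ starts with weight $\nu(\pi)=\Delta^{-|\pi|}\ge\Delta^{-H}$. This is at most the probability that a simple random walk from $s$ follows $\pi$. No route is a prefix of another, so $Z_1\le1$.

Condition on the past and on $C_t$. Let $x_t(\sigma)$ be the probability that the route contains $\sigma$, and $y_t(\sigma)$ the probability that $\sigma$ is the separator. Ignore links with $x_t(\sigma)=0$. Always $y_t(\sigma)\le x_t(\sigma)$, and for links of $G[U]$ we have $y_t(\sigma)\le x_t(\sigma)C_t(\sigma)$.

If $\sigma$ is the separator and $x=x_t(\sigma)$, then $Z_{t+1}\le Z_t\big(1-x\eta/(x+\eta)\big)$. Thus $\ln Z_t$ falls by at least $x\eta/(x+\eta)\ge\eta-\eta^2/x$. Taking expectations and summing over $t$,
$$\mathbf E(-\ln Z_{T+1})\ge\eta T\,\mathbf E\big(BCOST(\text{algorithm})\big)-\eta^2MT.\tag{6}$$

For $\pi\in\Pi$, let $R(\pi)$ be the product of $1+\eta/x_t(\sigma)$ over the steps $t$ whose separator $\sigma$ lies on $\pi$. The final weight of $\pi$ is $\nu(\pi)/R(\pi)$. The factor contributed to $R(\pi)$ by step $t$ has conditional expectation
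$$1+\eta\sum_{\sigma\in\pi}\frac{y_t(\sigma)}{x_t(\sigma)}\le\exp\Big(\eta\sum_{\sigma\in\pi}C_t(\sigma)\Big).$$
Consequently
$$S=\sum_{\pi\in\Pi}\nu(\pi)R(\pi)\,e^{-\eta T\cdot ACOST(\pi)}$$
satisfies $\mathbf E(S)\le1$, and so $\mathbf E(\ln S)\le0$. For every $\pi\in\Pi$,
$$Z_{T+1}\ge\frac{\nu(\pi)}{R(\pi)}\ge\frac{\nu(\pi)^2\,e^{-\eta T\cdot ACOST(\pi)}}{S}.$$
It follows that
$$\mathbf E(-\ln Z_{T+1})\le2H\ln\Delta+\eta T\,\mathbf E\Big(\min_{\pi\in\Pi}ACOST(\pi)\Big).\tag{7}$$

By (6) and (7), the expected average regret is at most
$$\frac{2H\ln\Delta}{\eta T}+\eta M=2\sqrt{\frac{2MH\ln\Delta}{T}}.$$
Substitute the bound on $M$ and use $2\sqrt6<5$. ∎

*Remark:* One budget $Q$ can replace knowledge of $n$, $k$ and $\lambda$. Take the union of CORE$(\lfloor Qe^{-j}\rfloor,j)$ over the integers $j\ge0$ with $Qe^{-j}\ge2$. It has at most $6Q(1+\ln Q)$ nodes. The choice $j=\lceil k/\lambda\rceil$ shows that it contains all $\lambda$-anchored nodes whenever $n\,e^{k/\lambda+1}\le Q$.

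## VII. Lower Bounds

The following bounds apply to any protocol that sends one packet per step along a walk from $s$ to $r$. The protocol may know the whole map and have unlimited computing power. As the model permits, the adversary may carry a packet from one liar to another along a fictitious route.

**Theorem 7.1:** Let $\lambda,q\ge2$ and $k\ge0$ be integers, and put $\rho=k/\lambda$. Suppose
$$16\lambda\le\Delta\le n,\qquad n\ge2(q+1)k+4\lambda,\qquad H\ge2\rho+2\log_2n+3.$$
Define $N=q^d$ in either of two cases:

- **(a)** $q=2$ and $d=\lfloor\rho\rfloor$;
- **(b)** $\lambda\ge q!+2q$ and $d=\lfloor\rho/(2+\ln q)\rfloor$.

Then there is a map with the following property. For every protocol and every $T$, there are an honest set $U$ obeying the bounds $n$ and $k$, a path $\pi\in\Pi$, and a failure pattern drawn independently at each step, such that
$$\mathbf E\big(BCOST(\text{protocol})\big)\ge\mathbf E\big(ACOST(\pi)\big)+\frac1{200}\min\Big\{1,\sqrt{Nn\Delta/T}\Big\}.$$
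At least $Nn/4$ nodes of the map are $\lambda$-anchored for some honest set obeying these bounds. In case (a), the honest networks used are $\lambda$-connected.

We build $N$ regions, any one of which could be the honest one, and hide a slightly better link among them. To *join* two sets of nodes means to add all links between them.

### A. Hiding one link

Suppose some nodes of a map are colored *left*, including $s$, and some others *right*, including $r$. Designate $J\ge4$ left–right links as *arms*, and put $\varepsilon=\frac14\min\{1,\sqrt{J/T}\}$.

For an arm $\sigma$, define a failure distribution $P_\sigma$. Left–left and right–right links never fail. Arms fail independently with probability $\frac12$, except that $\sigma$ fails with probability $\frac12-\varepsilon$. All other links always fail. The separator is the first failed link.

**Lemma 7.2:** For every protocol there is an arm $\sigma$ such that, under $P_\sigma$, the expected loss rate is at least $\frac12-\varepsilon+\frac\varepsilon4$.

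*Proof:* Let $P_0$ be the distribution in which all arms fail with probability $\frac12$. Let $O_\sigma$ count the packets that reach $\sigma$, and $I_\sigma$ the packets whose route has $\sigma$ as its first arm. Then $\sum_\sigma I_\sigma\le T$. Under $P_0$, each new arm reached stops a packet with probability $\frac12$, so $\sum_\sigma\mathbf E_0(O_\sigma)\le2T$.

The feedback reveals exactly the states of the arms reached. By the chain rule, the relative entropy of the transcript under $P_0$ with respect to $P_\sigma$ is
$$-\tfrac12\ln(1-4\varepsilon^2)\,\mathbf E_0(O_\sigma)\le4\varepsilon^2\,\mathbf E_0(O_\sigma).$$
Pinsker's inequality and concavity of the square root give
$$\frac1J\sum_\sigma\mathbf E_\sigma(I_\sigma)\le\frac TJ+2\varepsilon T\sqrt{T/J}\le\frac{3T}4.$$
A route with no arm always fails. So under $P_\sigma$ the expected number of losses is at least $T/2-\varepsilon\,\mathbf E_\sigma(I_\sigma)$. Choose $\sigma$ with $\mathbf E_\sigma(I_\sigma)\le3T/4$. ∎

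Put $D=\lfloor\Delta/8\rfloor\ge2\lambda$ and $\tau=\lfloor n/(4D)\rfloor$. To form an *arena*, take a balanced binary tree on $\tau$ vertices. Replace each vertex by a clique of $D$ left and $D$ right nodes, and join adjacent cliques. The arms are the left–right links inside a clique.

An arena has between $n/4$ and $n/2$ nodes, and has $\tau D^2\ge n\Delta/128$ arms. Its degrees remain at most $\Delta$ if the nodes of its top clique receive up to $2D$ further neighbors.

### B. Simple configuration

A *hub* is a clique of $\lambda$ nodes, of which one is left, one is right, and the rest are uncolored. For case (a), arrange hubs in a complete binary tree of depth $d$, and join each to its children. The colored nodes of the root are $s$ and $r$. Join each leaf hub to the top clique of its own arena. All degrees are at most $\Delta$.

For a given leaf, let $U$ consist of its arena and the hubs on the path from the root to that leaf. The liars are the $d$ sibling hubs. Hence $|B|=d\lambda\le k$ and $|U\cup B|\le n/2+(2d+1)\lambda\le n$. Deleting fewer than $\lambda$ nodes empties no clique, so $G[U]$ is $\lambda$-connected.

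### C. Shared configuration

The binary tree spends $\lambda$ liars to double the number of arenas. We can do better by letting different arenas share their supporting paths.

Let $\lambda'$ be the least multiple of $(q-1)!$ that is at least $\lambda$, and write $\lambda'=\mu(q-1)!$. Then $\lambda'\le\lambda+(q-1)!\le2\lambda\le D$. For case (b), use hubs of size $\lambda'$ in a complete $q$-ary tree of depth $d$, with $s$, $r$ and the arenas placed as before.

Connect a hub $P$ to its children $P_1,\dots,P_q$ by the following *fork*. For each nonempty $A\subsetneq\{1,\dots,q\}$ and each $j\notin A$, create a group $V(A,j)$ of
$$\mu\,(|A|-1)!\,(q-|A|-1)!$$
uncolored nodes. Call $|A|$ its level. Add these links:

- Join the groups of level $q-1$ to $P$.
- If $|A|<q-1$, join $V(A,j)$ to every group $V(A\cup\{j\},j')$.
- Join every group $V(\{i\},j)$ to $P_i$.
- Link each colored node of $P$ to the node of the same color in every $P_i$.

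For a given leaf, $U$ again contains its arena and the hubs on the path to it. In each fork where that path continues to $P_i$, the set $U$ also contains the groups $V(A,j)$ with $i\in A$.

**Lemma 7.3:** In each such fork, the honest groups have $\lambda'$ nodes per level and carry $\lambda'$ disjoint paths from $P$ to $P_i$. The fork accounts for at most $\lambda(2+\ln q)$ liars.

*Proof:* Take an ordering $j_1,\dots,j_{q-1}$ of the indices other than $i$. Let $A_u=\{1,\dots,q\}\setminus\{j_1,\dots,j_u\}$. Consecutive sets in the sequence
$$P,\ V(A_1,j_1),\ \dots,\ V(A_{q-1},j_{q-1}),\ P_i$$
are joined. A group $V(A,j)$ with $i\in A$ occurs for exactly $(|A|-1)!\,(q-|A|-1)!$ orderings. So we can send $\mu$ paths along each ordering and use every honest group node exactly once. This proves the first claim.

Let $V(A,j)$ be honest. The groups joined to it on the level above are honest. A group $V(A',j')$ joined to it on the level below has $A'\cup\{j'\}=A$, so it is honest unless $j'=i$. Likewise, a group $V(A',j')$ joined to $P$ is honest unless $j'=i$.

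The liars are therefore the groups $V(A,i)$ and the $2(q-1)$ colored nodes of the other children. On level $u$, these groups contain
$$\binom{q-1}{u}\mu\,(u-1)!\,(q-u-1)!=\frac{\lambda'}u$$
nodes. The total is
$$\lambda'\sum_{u=1}^{q-1}\frac1u+2(q-1)\le\lambda(1+\ln q)+q!+2q\le\lambda(2+\ln q).\qquad∎$$

By Lemma 7.3, $|B|\le d\lambda(2+\ln q)\le k$. There are $(dq+1)\lambda'\le qk+2\lambda$ honest nodes outside the arena, so $|U\cup B|\le n$.

Every node is honest for some choice of leaf, and each level of a fork then has at most $2\lambda'$ honest nodes and liars. So a node outside the arenas has degree at most $4\lambda'+q+1+2D\le\Delta$.

Finally, concatenate the paths of Lemma 7.3 and continue them through the cliques of the arena. Each starts in the root hub, at $s$, at $r$, or at a neighbor of $s$. This shows that every node of the honest arena, and of each honest hub below the root, is $\lambda$-anchored.

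### D. Completing the proof

*Proof of Theorem 7.1:* Either map has $N$ arenas and $J\ge Nn\Delta/128$ arms, with $J\ge4$. Take the arm $\sigma$ given by Lemma 7.2, and the honest set belonging to its arena. This choice affects neither the map nor the feedback.

Let $\pi$ descend from $s$ through left nodes, cross $\sigma$, and climb to $r$ through right nodes. It has at most $2(d+1+\log_2\tau)+1\le H$ links, and all its nodes are $\lambda$-anchored. Its expected $ACOST$ is $\frac12-\varepsilon$. The regret is thus at least $\varepsilon/4$, which gives the stated bound because $16\sqrt{128}<200$.

The arenas together have at least $Nn/4$ nodes, each anchored for some choice of leaf. ∎

**Corollary 7.4:** For every $c<e$ there is a $\lambda$ for which no algorithm achieves the core size of Theorem 6.1, or the regret of Theorem 6.2, with $e^{k/\lambda}$ replaced by $c^{k/\lambda}\,\mathrm{poly}(n,\Delta,H)$.

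*Proof:* Choose $q$ with $q^{1/(2+\ln q)}>c$. Fix $\lambda=q!+2q$ and $\Delta=16\lambda$. Let $k\to\infty$ in case (b), with $n$ and $H$ of order $k$ and $T=Nn\Delta$. Then $N\ge q^{\rho/(2+\ln q)-1}$, which exceeds $c^\rho$ by a factor exponential in $k$. ∎

For fixed $\rho\ge3$ and sufficiently large $\lambda$, with $\Delta$ and $n$ as in Theorem 7.1, the core size is optimal up to an absolute constant. Indeed, taking $q=\lfloor e^{\rho-2}\rfloor$ in case (b) forces any valid core to have at least $n\,e^\rho/60$ nodes.

## Conclusion

When honest neighbor lists can be read, the convergence time of competitive routing need not depend on the number of invented nodes. Against paths of $\lambda$-anchored nodes, $k$ liars multiply its bound by $O(e^{k/\lambda})$, and no smaller base works for all $\lambda$.

The best base for a fixed $\lambda$ remains open. For $\lambda=2$, the factor per liar lies between $\sqrt2$ and $\sqrt e$. The groups in our forks need not themselves be anchored, so for fully $\lambda$-connected honest networks we know only that the base lies between $2$ and $e$. We also have not treated an adversary who prevents honest lists from being read.

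## References

[1] B. Awerbuch, D. Holmer, H. Rubens, and R. Kleinberg. Provably competitive adaptive routing. In *INFOCOM*, 2005.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

[3] B. Awerbuch and Y. Mansour. Adapting to a reliable network path. In *PODC*, 2003.

[4] A. Anand, E. Lee, Y. Long, and T. Saranurak. Local important separators with applications to unbreakable decomposition and multicut. arXiv:2610.39030, 2026.

[5] S. Baswana, K. Choudhary, and L. Roditty. Fault tolerant subgraph for single source reachability: generic and optimal. In *STOC*, 2016.

[6] S. Chechik, M. P. Johnson, M. Parter, and D. Peleg. Secluded connectivity problems. In *ESA*, 2013.

[7] D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 3(1):14–30, 1982.

[8] J. R. Douceur. The Sybil attack. In *IPTPS*, 2002.

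[9] S. Forster, D. Nanongkai, T. Saranurak, L. Yang, and S. Yingchareonthawornchai. Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms. In *SODA*, 2020.

[10] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8:2369–2403, 2007.

[11] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

[12] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. In *NIPS*, 2015.

[13] D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 351(3):394–406, 2006.

[14] D. Marx. Important separators and parameterized algorithms. In *WG*, 2011.

[15] M. Nesterenko and S. Tixeuil. Discovering network topology in the presence of Byzantine faults. In *SIROCCO*, 2006.

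[16] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[17] L. Subramanian, R. H. Katz, V. Roth, S. Shenker, and I. Stoica. Reliable broadcast in unknown fixed-identity networks. In *PODC*, 2005.

[18] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. In *COLT*, 2002.

[19] H. Yu, M. Kaminsky, P. B. Gibbons, and A. Flaxman. SybilGuard: defending against Sybil attacks via social networks. In *SIGCOMM*, 2006.
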